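# A Sharp Threshold for Price Discrimination in Fisher Markets with Separable Piecewise-Linear Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Equilibria of Fisher markets with separable, piecewise-linear, concave (SPLC) utilities are PPAD-hard to compute under uniform prices. They become easy when a middleman price-discriminates perfectly. We ask what happens when the middleman takes only a fraction $\theta\in(0,1]$ of each buyer's surplus. We price each good at its lowest winning bid, a convention that matters only in degenerate markets.

The answer changes at $\theta=1/2$. For $\theta\ge 1/2$ the equilibrium prices are unique. For every fixed $\theta>1/2$ we compute an exact equilibrium in polynomial time. A recently announced algorithm for max-norm contractions extends this to $\theta=1/2$, where the problem contains simple stochastic games. For every fixed rational $\theta<1/2$ the problem is PPAD-complete, and we determine its approximability. Equilibrium prices can be found within any constant factor larger than $\sqrt{(1-\theta)/\theta}$ in polynomial time, and every smaller factor is PPAD-hard. If buyers may also want a pair of complementary goods, every constant factor is PPAD-hard for every fixed rational $\theta<1$.

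## 1 Introduction

### 1.1 Between uniform prices and perfect discrimination

A Fisher market has $n$ divisible goods and $m$ buyers with fixed budgets. An equilibrium consists of prices at which the buyers' optimal purchases exhaust the goods and the money. SPLC utilities are a basic way to express diminishing returns in such a market, and they make equilibria PPAD-complete to compute [4, 18].

Motivated by display advertising, Goel and Vazirani [13] placed a middleman between sellers and buyers. He buys at market prices and charges each buyer her full willingness to pay. With the same utilities, the equilibrium is now the solution of a convex program and can be found in polynomial time.

A platform may well keep part of the gains from trade and leave the rest to its customers. It is therefore natural to ask how much price discrimination is needed to make the market tractable.

### 1.2 Two complementarity problems

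The question is suggested by the work of Garg, Mehta, Sohoni and Vishnoi [12]. They express perfect price discrimination as a linear complementarity problem (LCP) and solve it by pivoting while changing one utility at a time. They also remark that this pivoting can get stuck on the LCP of the ordinary SPLC market.

The two LCPs are almost identical. Both have a variable for the excess of a buyer's bid over the price. It enters her payment with coefficient $1$ in the first and with coefficient $0$ in the second. We let this coefficient be $\theta$. To our knowledge, the intermediate markets have not been studied.

### 1.3 Our contribution

Put
$$\kappa=\frac{1-\theta}{\theta},\qquad \rho_\theta=\max\{1,\sqrt\kappa\}.$$
An equilibrium is *regular* if every good is priced at its lowest winning bid. A vector $\tilde p$ is *within factor $\rho$* of $p$ if $p_j/\rho\le\tilde p_j\le\rho p_j$ for all $j$. This is the price requirement in the strongly approximate equilibria of [12].

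**THEOREM 1.1 (MAIN THEOREM, INFORMAL).** *Consider SPLC markets in which the demand for each good can cover its supply and the middleman takes a fixed rational share $\theta\in(0,1]$.*

1. *If $\theta\ge1/2$, the regular equilibrium prices are unique and an exact equilibrium can be computed in polynomial time. The algorithm for $\theta=1/2$ relies on the contraction algorithm presented in [10].*
2. *If $\theta<1/2$, computing a regular equilibrium is PPAD-complete.*
3. *For every $\varepsilon>0$, prices within factor $\rho_\theta+\varepsilon$ of all regular equilibria can be computed in time polynomial in the input length and $1/\varepsilon$. If $\theta<1/2$, it is PPAD-hard to come within any constant factor smaller than $\rho_\theta$ of even one equilibrium.*

For example, when the middleman takes a quarter of the surplus, the approximation threshold is $\sqrt3$.

The reason for the value $1/2$ can be seen on one purchase. A buyer who bids $w$ for a good of price $p\le w$ pays $\theta w+(1-\theta)p$ per unit. If $p$ rises, she keeps her payment constant by lowering her bid $\kappa$ times as much, and her bid may set the price of another good. Disturbances therefore shrink when $\kappa<1$ and can grow when $\kappa>1$.

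To make this argument global, we freeze the price that appears in the payments and let the bids determine the allocation. This gives a convex program. The map from frozen prices to clearing prices reverses order, and it sends a multiplicative gap $t$ to a gap of at most $1+\kappa-\kappa/t$. That function has fixed points $1$ and $\kappa$, which account for the threshold and the approximation factor.

We prove two further results. Simple stochastic games reduce to the case $\theta=1/2$, which explains why it needs a stronger tool. Separability is also essential: one pair of complements per buyer makes every $\theta<1$ hard.

### 1.4 Organization of the paper

Section 2 gives the model, the algorithm and the formal theorems. Section 3 introduces complements. Section 4 contains the proofs, and Section 5 discusses related work. Appendix A proves existence of equilibria with complements.

## 2 Overview of the algorithm and results

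### 2.1 The partial price-discrimination model

Each good has unit supply, and buyer $i$ has money $M_i>0$. Her utility is a sum over *segments*. A segment $e$ belongs to one buyer and one good, and gives utility $U_e>0$ per unit for up to $A_e>0$ units. Let $E_i$ be the segments of buyer $i$ and $E^j$ those of good $j$. In a formula involving $e$, the letters $i$ and $j$ denote its buyer and its good.

We assume throughout that every $E_i$ is nonempty and that $\sum_{e\in E^j}A_e\ge1$ for every good. All data are rational, and $L$ is their total bit length, including that of $\theta\in(0,1]$.

Buyer $i$ announces a *multiplier* $\lambda_i>0$, her willingness to pay for a unit of utility. Her *bid* on segment $e$ is $w_e=U_e\lambda_i$. The middleman makes every profitable sale and no sale at a loss, and he charges $p_j+\theta(w_e-p_j)$ per unit. An *equilibrium* is a triple $(\lambda,p,x)$ with $\lambda,p>0$ such that

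$$0\le x_e\le A_e,\qquad w_e>p_j\Rightarrow x_e=A_e,\qquad w_e<p_j\Rightarrow x_e=0,\tag{2.1}$$
$$\sum_{e\in E^j}x_e=1\quad\text{for all } j,\tag{2.2}$$
$$\sum_{e\in E_i}x_e\big(\theta w_e+(1-\theta)p_j\big)=M_i\quad\text{for all } i.\tag{2.3}$$

Each buyer's announcement is optimal at these prices. A higher multiplier would break her budget, and a lower one could only lose her segments.

Let $X(\lambda)$ be the set of allocations that hand out each good in decreasing order of bids, with ties split arbitrarily. The lowest winning bid on good $j$ is
$$P_j(\lambda)=\max\Big\{p:\sum_{e\in E^j,\ w_e\ge p}A_e\ge1\Big\}.$$
The map $P$ is nondecreasing and homogeneous of degree one. An allocation lies in $X(\lambda)$ if and only if it satisfies (2.1) and (2.2) for some $p$, and then it does so for $p=P(\lambda)$.

An equilibrium is *regular* if $p=P(\lambda)$. Equivalently, for each good, the segments bidding strictly above the price have total length less than $1$. Every equilibrium is regular unless some segments of one good have total length exactly $1$. In that degenerate case a convention is needed, since even a market with one segment of length $1$ has a continuum of equilibrium prices.

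### 2.2 An LCP formulation

Let $q_e$ be the money spent on segment $e$, and let $\gamma_e=\max\{0,w_e-p_j\}$. The equilibria are then the solutions of Table 1 with $\lambda,p>0$. The allocation is recovered as $x_e=q_e/(p_j+\theta\gamma_e)$.

| Index | Constraint | Complementary to |
|---|---|---|
| each $e$ | $U_e\lambda_i-p_j-\gamma_e\le0$ | $q_e\ge0$ |
| each $e$ | $q_e\le A_e(p_j+\theta\gamma_e)$ | $\gamma_e\ge0$ |
| each $j$ | $\sum_{E^j}q_e=p_j+\theta\sum_{E^j}A_e\gamma_e$ | |
| each $i$ | $\sum_{E_i}q_e=M_i$ | |

*Table 1: The LCP for partial price discrimination.*

For $\theta=1$ this is LCP 2 of [12]. For $\theta=0$ it describes the ordinary SPLC market.

**THEOREM 2.1 (STRUCTURE).** *A regular equilibrium exists. The prices of any two regular equilibria are within factor $\max\{1,\kappa\}$ of each other, and so are their multipliers. In particular, for $\theta\ge1/2$ all regular equilibria have the same prices, multipliers and utilities. For $\theta<1/2$ the factor $\kappa$ cannot be lowered.*

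### 2.3 A bracketing algorithm

For a vector $a\in[0,\infty]^n$ of *anchors*, define the unit payment
$$\phi^a_j(w)=\theta w+(1-\theta)\min\{w,a_j\}.$$
An *$a$-solution* is a pair $\lambda>0$, $x\in X(\lambda)$ with
$$\sum_{e\in E_i}x_e\,\phi^a_j(w_e)=M_i\quad\text{for all }i.$$
We show in Section 4.1 that an $a$-solution exists, that its multipliers $\lambda(a)$ are unique, and that they can be computed in polynomial time. Put
$$T(a)=P(\lambda(a)).$$

If $a=P(\lambda)$, then every segment with $x_e>0$ has $\min\{w_e,a_j\}=a_j$, and the budget equations above become (2.3). Hence *the regular equilibrium prices are exactly the fixed points of $T$*.

Higher anchors will turn out to give lower prices. Thus $T$ converts a lower bound on the equilibrium prices into an upper bound, and conversely.

> **ALGORITHM 2.1 (BRACKETING).** Input: a market, a number of rounds $K$, and $\delta\in(0,1]$.
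>
> 1. Set $\underline p^{\,0}=0$ and $\overline p^{\,0}=\infty$.
> 2. For $k=1,\dots,K$, let $\overline p^{\,k}$ be $T(\underline p^{\,k-1})$ rounded up, and let $\underline p^{\,k}$ be $T(\overline p^{\,k-1})$ rounded down. Each rounding changes a coordinate by a factor of at most $1+\delta$ and keeps $\mathrm{poly}(L,\log\frac1\delta)$ bits.
> 3. Return a rational approximation of the coordinatewise geometric mean of $\underline p^{\,K}$ and $\overline p^{\,K}$.

### 2.4 Running time and hardness

**THEOREM 2.2 (APPROXIMATION).** *Given $\varepsilon\in(0,1)$, Algorithm 2.1 with suitable $K$ and $\delta$ runs in time $\mathrm{poly}(L,1/\varepsilon)$. Its output is within factor $\rho_\theta+\varepsilon$ of the prices of every regular equilibrium.*

The next fact is due to OpenAI, and we take it from Fearnley's exposition [10, Theorem 4.1]. It is a recent preprint result, and we use it only in Theorem 2.3(b).

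**FACT 2.1.** *Let $G:[0,1]^d\to[0,1]^d$ be a contraction in the maximum norm, with a given rational factor below $1$, that can be evaluated exactly at rational points in polynomial time. Given $\varepsilon>0$, a point $z$ with $\|G(z)-z\|_\infty\le\varepsilon$ can be found in time polynomial in the input length, with $\varepsilon$ and the factor written in binary.*

**THEOREM 2.3 (EXACT EQUILIBRIUM).**
*(a) For $\theta>1/2$, an exact regular equilibrium can be computed in time $\mathrm{poly}(L,\frac1{2\theta-1})$.*
*(b) Using Fact 2.1, one can be computed in time $\mathrm{poly}(L)$ for all $\theta\ge1/2$.*

A utility is *capped linear* if it has at most one segment for each good.

**THEOREM 2.4 (HARDNESS).** *Fix a rational $\theta\in(0,1/2)$ and a constant $1\le\rho<\sqrt\kappa$. It is PPAD-hard to find a vector within factor $\rho$ of the prices of some equilibrium. This holds even for markets with capped linear utilities whose equilibria are all regular. Computing an exact regular equilibrium is PPAD-complete.*

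**THEOREM 2.5 (CRITICAL CASE).** *Computing the values of a simple stochastic game reduces in polynomial time to computing an exact equilibrium for $\theta=1/2$.*

## 3 Markets with complements

The model extends to continuous, concave, nondecreasing utilities $u_i$ that vanish at $0$ and are positive on the total supply. An equilibrium now consists of $\lambda>0$, $p\ge0$ and bundles $x_i\ge0$ with three properties:

- $x_i$ maximizes $\lambda_iu_i(x)-p\cdot x$.
- No good is oversold, and goods with positive prices are sold out.
- $\theta\lambda_iu_i(x_i)+(1-\theta)\,p\cdot x_i=M_i$ for every buyer.

Equilibria exist for all $\theta\in(0,1]$, as shown in Appendix A. For $\theta=1$ the conditions are the optimality conditions of the Eisenberg–Gale convex program [8]. Vazirani [17] used this to show that perfect discrimination keeps non-separable markets tractable. The next theorem shows that here the discrimination has to be perfect.

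**THEOREM 3.1 (COMPLEMENTS).** *Fix a rational $\theta\in(0,1)$ and a constant $\rho\ge1$. It is PPAD-hard to find a vector within factor $\rho$ of the prices of some equilibrium. This holds even if each utility is capped linear plus at most one term $U\min\{x_j,x_{j'},A\}$.*

## 4 Proofs

### 4.1 Anchored markets

For $t\in[1,\infty]$ define
$$h(t)=1+\kappa\,(1-1/t).$$

**LEMMA 4.1 (COMPARISON).** *Let $(\lambda,x)$ be an $a$-solution and $(\lambda',x')$ an $a'$-solution. Suppose that $a'\le ta$ for some $t\ge1$, or that $t=\infty$. Then $\lambda\le h(t)\lambda'$, and hence $P(\lambda)\le h(t)P(\lambda')$.*

*Proof.* Let $\tau=\max_i\lambda_i/\lambda'_i$, and suppose that $\tau>h(t)\ge1$.

We first compare the payment rules. For $w>0$ put $\mu=\min\{w,a'_j\}\le w$. Then $\min\{\tau w,a_j\}\ge\mu/t$, so
$$\phi^a_j(\tau w)-\phi^{a'}_j(w)\ \ge\ \theta(\tau-1)w-(1-\theta)(1-1/t)\mu\ \ge\ \theta w\,(\tau-h(t))>0.\tag{4.1}$$

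Next we compare the allocations. Let $I$ be the set of buyers attaining $\tau$, and let $S$ be the set of their segments. We have $w_e=\tau w'_e$ on $S$ and $w_e<\tau w'_e$ off $S$. We claim that for every good $j$,
$$\sum_{e\in S\cap E^j}(x_e-x'_e)\,\phi_j^{a'}(w'_e)\ge0.\tag{4.2}$$
Write $p=P_j(\lambda)$ and $p'=P_j(\lambda')$, so that $p\le\tau p'$.

*Case $p<\tau p'$.* If $e\in S\cap E^j$ and $x'_e>0$, then $w_e=\tau w'_e\ge\tau p'>p$. Hence $x_e=A_e\ge x'_e$, and every term of (4.2) is nonnegative.

*Case $p=\tau p'$.* If $e\in E^j\setminus S$ and $x_e>0$, then $w'_e>w_e/\tau\ge p'$, so $x'_e=A_e\ge x_e$. Both allocations distribute one unit, and therefore $\sum_{S\cap E^j}(x_e-x'_e)\ge0$. On $S\cap E^j$ the two allocations can differ only where $w'_e=p'$. The sum in (4.2) thus equals $\phi^{a'}_j(p')\sum_{S\cap E^j}(x_e-x'_e)\ge0$.

Some $e\in S$ has $x_e>0$, because budgets are positive. So (4.1) and (4.2) give
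$$\sum_{i\in I}M_i=\sum_{S}x_e\phi^a_j(\tau w'_e)>\sum_Sx_e\phi_j^{a'}(w'_e)\ge\sum_Sx'_e\phi^{a'}_j(w'_e)=\sum_{i\in I}M_i,$$
a contradiction. ∎

Taking $t=1$ shows that $\lambda(a)$ is unique and that $T$ reverses order. Since $\ln h(t)\le\kappa(1-1/t)\le\kappa\ln t$, we also obtain, for positive finite anchors,
$$\|\ln T(a)-\ln T(a')\|_\infty\le\kappa\,\|\ln a-\ln a'\|_\infty.\tag{4.3}$$

**LEMMA 4.2.** *An $a$-solution exists for every $a$. There is a computable $\Gamma=2^{\mathrm{poly}(L)}$, independent of $a$, such that all coordinates of $\lambda(a)$ and $T(a)$ lie in $[1/\Gamma,\Gamma]$. If the finite anchors are rational, both vectors are rational and can be computed in time polynomial in $L$ and the length of $a$.*

*Proof. Existence.* Let $\psi_j(w)=\int_0^w\phi^a_j(v)\,dv/v$. This function is strictly increasing and at least $\theta w$. The function $s\mapsto\psi_j(\exp s)-\theta\exp s$ is convex, because its derivative $(1-\theta)\min\{\exp s,a_j\}$ is nondecreasing. For $\ell\in\mathbb R^m$ put
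$$\Phi(\ell)=\max_x\sum_ex_e\,\psi_j(U_e\exp\ell_i)-\sum_iM_i\ell_i,$$
where $x$ ranges over the allocations with $0\le x\le A$ that satisfy (2.2).

The function $\Phi$ is convex. It is coercive, because the maximum is at least $\theta\min\{1,A_e\}U_e\exp\ell_i$ for every $e$. With $\lambda=\exp\ell$, the maximizers form the set $X(\lambda)$. The subgradients of $\Phi$ are therefore the vectors
$$\Big(\sum_{e\in E_i}x_e\phi^a_j(w_e)-M_i\Big)_i,\qquad x\in X(\lambda).$$
So $\Phi$ has a minimizer, and its minimizers correspond to the $a$-solutions.

*Bounds.* Unit payments lie between $\theta w_e$ and $w_e$. Hence $M_i\le\lambda_i\sum_{E_i}A_eU_e$, which bounds $\lambda_i$ from below. A segment with $w_e>P_j$ costs at least $\theta A_ew_e$, and good $j$ costs at least $\theta P_j$ in total. In either case $w_e\le\sum_iM_i/(\theta\min\{1,A_e\})$. Finally, each $P_j$ is one of the bids.

*Rationality.* In an $a$-solution with $p=P(\lambda)$, call a segment *forced*, *flexible* or *undesired* according as $w_e>p_j$, $w_e=p_j$ or $w_e<p_j$. Record also how $w_e$ and $p_j$ compare with $a_j$. Impose all these comparisons, with weak inequalities in place of strict ones, on variables $\lambda,p$ with coordinates in $[1/\Gamma,\Gamma]$. The payments $\phi^a_j(w_e)$ and $\phi^a_j(p_j)$ then become affine functions.

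Add variables $q_e$ with $\sum_{E_i}q_e=M_i$. Set $q_e=A_e\phi^a_j(w_e)$ on forced segments and $q_e=0$ on undesired ones. On flexible segments require $0\le q_e\le A_e\phi^a_j(p_j)$ and
$$\sum_{\text{flexible }e\in E^j}q_e=\Big(1-\sum_{\text{forced }e\in E^j}A_e\Big)\phi^a_j(p_j).$$
This defines a nonempty polytope of polynomial encoding length. Each of its points gives an $a$-solution through $x_e=q_e/\phi^a_j(w_e)$. By uniqueness, $\lambda(a)$ is the $\lambda$-part of a vertex, so it has polynomial bit length.

*Computation.* Let $\ell^*=\ln\lambda(a)$, with allocation $x^*$ and bids $w^*$. The convexity noted above gives
$$\psi_j(w\exp d)\ge\psi_j(w)+\phi^a_j(w)\,d+\theta w(\exp d-1-d).$$
Use $x^*$ in the definition of $\Phi$, and note that $\sum_{E_i}x^*_ew^*_e\ge M_i$. We obtain
$$\Phi(\ell^*+d)-\Phi(\ell^*)\ge\theta\sum_iM_i(\exp d_i-1-d_i).$$
Thus an approximate minimizer of $\Phi$ is close to $\ell^*$. We can evaluate $\Phi$ to any precision by sorting the bids. The ellipsoid method, run on a box containing $[-\ln\Gamma,\ln\Gamma]^m$, therefore gives any polynomial number of bits of $\lambda(a)$ in polynomial time. Continued fractions recover it exactly. For both tools see [15]. ∎

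### 4.2 The Structure Theorem

By (4.3) and Lemma 4.2, $T$ is a continuous self-map of $[1/\Gamma,\Gamma]^n$. Brouwer's theorem gives a regular equilibrium.

Let $p$ and $p'$ be fixed points, and let $t\ge1$ be least such that they are within factor $t$. Lemma 4.1 gives $t\le h(t)$. Since
$$t-h(t)=\frac{(t-1)(t-\kappa)}{t},$$
we have $t\le\max\{1,\kappa\}$. The multipliers are within factor $h(t)\le\max\{1,\kappa\}$. Multipliers and prices determine the utilities, because (2.3) can be written as
$$\lambda_i\sum_{E_i}U_ex_e=M_i+(1-\theta)\sum_{E_i}A_e\max\{0,w_e-p_j\}.$$

For tightness, let $\theta<1/2$ and take two buyers and two goods. Buyer $i$ has a segment of slope $1$ and length $1-\eta$ on good $3-i$. She also has a segment of slope $U$ and length $1$ on good $i$. Define $U$ by
$$(1-\eta)\theta+\eta U=(1-\eta)(1-\theta)U,$$
and let both budgets equal this common value. As $\eta\to0$ we have $U\to1/\kappa<1$.

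Take any $\lambda$ with $\lambda_1+\lambda_2=1$ and $U\le\lambda_1/\lambda_2\le1/U$. Set $p_i=U\lambda_i$, and give buyer $i$ the amounts $1-\eta$ and $\eta$ on her two segments. She pays
$$(1-\eta)\big(\theta\lambda_i+(1-\theta)U\lambda_{3-i}\big)+\eta U\lambda_i,$$
which is exactly her budget. These are regular equilibria, and among them $p_1$ varies by the factor $1/U$, which tends to $\kappa$. ∎

### 4.3 The Approximation Theorem

Since $T$ reverses order, induction gives $\underline p^{\,k}\le p\le\overline p^{\,k}$ for every fixed point $p$.

Let $t_0=\infty$ and $t_k=h(t_{k-1})$, and write $S_k=1+\kappa+\dots+\kappa^{k}$. Induction gives, for $k\ge1$,
$$t_k=\frac{S_k}{S_{k-1}}=1+\frac{\kappa^k}{S_{k-1}}=\kappa+\frac1{S_{k-1}}.\tag{4.4}$$
Hence $\rho_\theta^2\le t_k\le\rho_\theta^2+1/k$.

If $\overline p^{\,k-1}\le r\,\underline p^{\,k-1}$, or if $r=\infty$, then Lemma 4.1 gives $\overline p^{\,k}\le(1+\delta)^2h(r)\,\underline p^{\,k}$. Now $h\le1/\theta$, and $h$ has derivative at most $1$ on $[\rho_\theta^2,\infty)$. It follows by induction that
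$$\overline p^{\,k}\le(t_k+3k\delta/\theta)\,\underline p^{\,k}.\tag{4.5}$$

Take $K=\lceil2/\varepsilon\rceil$ and $\delta=\theta\varepsilon/(6K)$. The final bracket has ratio at most $\rho_\theta^2+\varepsilon$. Its geometric mean is within factor $\sqrt{\rho_\theta^2+\varepsilon}\le\rho_\theta+\varepsilon/2$ of every point in it. The remaining slack covers the rational approximation. Each round takes polynomial time by Lemma 4.2. ∎

### 4.4 The Exact Equilibrium Theorem

The next lemma holds for every $\theta\in(0,1]$.

**LEMMA 4.3 (ROUNDING).** *There is an $\varepsilon_0=2^{-\mathrm{poly}(L)}$ with the following property. From any rational $a$ within factor $1+\varepsilon_0$ of $T(a)$, an exact regular equilibrium can be computed in polynomial time.*

*Proof.* Compute $\lambda(a)$ and $T(a)$, and classify the segments as forced, flexible or undesired. Consider the following linear program in $(\lambda,p,f,z)$, where $f_e$ stands for $x_ep_j$. It minimizes $z$ subject to:

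- $U_e\lambda_i\ge p_j$ and $f_e=A_ep_j$ on forced segments;
- $U_e\lambda_i=p_j$ and $0\le f_e\le A_ep_j$ on flexible segments;
- $U_e\lambda_i\le p_j$ and $f_e=0$ on undesired segments;
- $\sum_{E^j}f_e=p_j$ for every good, and $\lambda_i,p_j\in[1/\Gamma,\Gamma]$;
- for every buyer,
$$\Big|\sum_{E_i}f_e+\theta\sum_{\text{forced }e\in E_i}A_e(U_e\lambda_i-p_j)-M_i\Big|\le z.$$

The program has encoding length $\mathrm{poly}(L)$, whatever $a$ is. Its optimum is therefore either $0$ or at least $2^{-\mathrm{poly}(L)}$.

In the $a$-solution, $x_e>0$ implies $w_e\ge T_j(a)$, and so $|\min\{w_e,a_j\}-T_j(a)|\le\Gamma\varepsilon_0$. This solution thus gives a feasible point with $z\le n\Gamma\varepsilon_0$. For small enough $\varepsilon_0$ the optimum is $0$, and an optimal point is an equilibrium with $x_e=f_e/p_j$.

In this equilibrium, only segments classified as forced can bid strictly above the price. On each good they have total length less than $1$, by the definition of $P$. So the equilibrium is regular. ∎

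*Proof of part (a).* Here $\kappa\le1-(2\theta-1)$, and (4.4) gives $t_k\le1+\kappa^k$. By (4.5), after $K=O(\log(1/\varepsilon_0)/(2\theta-1))$ rounds with $\delta=\theta\varepsilon_0/(18K)$, the bracket has ratio at most $1+\varepsilon_0/3$. Then $a=\overline p^{\,K}$ is within factor $1+\varepsilon_0/3$ of the fixed point. By (4.3), so is $T(a)$. Lemma 4.3 applies.

*Proof of part (b).* We pass to logarithmic coordinates in a way that keeps the evaluation exact. For a small rational $\zeta>0$, let $Y$ be piecewise linear with breakpoints at the multiples of $\zeta$. Its value at $k\zeta$ is a fixed rational approximation of $\exp(k\zeta)$ with relative error at most $\zeta^2$. Then $Y$ is increasing and $(\ln Y)'=1+O(\zeta)$.

Choose an integer $R=\mathrm{poly}(L)$ with $[1/\Gamma,\Gamma]\subseteq Y([-R,R])$. On this range $Y$ can be evaluated exactly in time polynomial in the input length and $\log(1/\zeta)$. So can $Y^{-1}$, by binary search over the breakpoints. Applying $Y$ coordinatewise, put
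$$F=Y^{-1}\circ T\circ Y:[-R,R]^n\to[-R,R]^n.$$
By Lemma 4.2, $F$ can be evaluated exactly in polynomial time. By (4.3), it is $\kappa(1+O(\zeta))$-Lipschitz in the maximum norm.

Now let $\kappa\le1$. Take $\mu=\varepsilon_0/(4R+4)$, and let $\zeta$ be a sufficiently small constant multiple of $\mu$. Then $G=(1-\mu)F$ is a contraction with factor $1-\mu/2$. After rescaling the cube, Fact 2.1 yields $z$ with $\|G(z)-z\|_\infty\le\mu$. Hence $\|F(z)-z\|_\infty\le\varepsilon_0/4$, and $a=Y(z)$ satisfies the hypothesis of Lemma 4.3. ∎

*Membership in PPAD.* For any $\theta$, the map $F$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding a point that moves by at most a given binary $\varepsilon$ is in PPAD [9, Proposition 2.2]. Together with Lemma 4.3, this proves the membership claim in Theorem 2.4.

### 4.5 Simulating circuits by markets

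Let $\theta\in(0,1)$, and write $[z]=\min\{1,\max\{0,z\}\}$. A *circuit* has variables $s_v$, each with a gate
$$s_v=\big[\mathrm{op}_v(f_v(s),f'_v(s))\big],\qquad \mathrm{op}_v\in\{\max,\min\}.$$
Each of the two *forms* has the shape $c-\sum_{u\ne v}g_us_u$ with $c\ge0$ and $g_u\ge0$. The two forms may coincide, and cycles are allowed. An *$\varepsilon$-solution* is a real vector that satisfies every gate up to additive error $\varepsilon$.

We represent $s_v$ by a price $p_v=1+\xi s_v$, where $\xi>0$, and we put $H=1+\xi$. A form with total weight $g=\sum_ug_u$ is *admissible* if
$$1+\xi(c-g)>Hg/\kappa.\tag{4.6}$$

**LEMMA 4.4 (SIMULATION).** *Given $\xi$, a circuit with admissible forms, and $\varepsilon>0$ in binary, one can construct in polynomial time a market with capped linear utilities and the following property. Every equilibrium is regular, and the numbers $s_v=(p_v-1)/\xi$ form an $\varepsilon$-solution.*

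We allow arbitrary supplies in the construction. Rescaling them to $1$ multiplies each price by a known constant, which does not affect approximation factors.

*Proof.* In terms of prices, a form has the *target*
$$1+\xi f(s)=\alpha-\sum_ug_up_u,\qquad\text{where }\alpha=1+\xi c+g.$$
Since $1+1/\kappa=1/(1-\theta)$, condition (4.6) is equivalent to
$$(1-\theta)\alpha>Hg.\tag{4.7}$$

Create a good for each variable $v$, and give it five buyers, called its *setters*. Two have the targets of $f_v$ and $f'_v$. The other three have the constant targets $1,H,H$ for a max gate and $1,1,H$ for a min gate. The median of the five targets is $1+\xi[\mathrm{op}_v(f_v(s),f'_v(s))]$.

Each setter has an *output segment* of small length $\eta$ on good $v$. The rest of her data is as follows.

- A setter with constant target $\alpha$ has budget $\alpha$ and output slope $1$. She also has a private good of supply $1$, with a segment of slope $1$ and length $2$.
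- A setter with $g>0$ has budget $(1-\theta)\alpha$ and output slope $U=g/\kappa$. For each $u$ with $g_u>0$, she has an *input segment* of slope $1$ and length $g_u$ on good $u$.

Let $D_v$ be the total length of the input segments on good $v$. The supply of $v$ is $D_v+\frac52\eta$. Now consider any equilibrium.

*Step 1: bounds on bids.* The private segment of a constant setter is partly filled, so its price is her multiplier $\lambda$. She pays $\lambda$ for it and at most $\eta\lambda$ for her output. Her output bid therefore lies in $[(1-\eta)\alpha,\alpha]$.

Any other setter pays at most her bids, so $(1-\theta)\alpha\le\lambda(g+\eta U)$. By (4.7), her multiplier exceeds $H$ when $\eta$ is small.

*Step 2: the price is the median bid.* Let $m_v$ be the median of the five output bids on $v$. Three of them are at most $H$, so $m_v\le H$. All input segments bid above $H$.

If $p_v<m_v$, at least $D_v+3\eta$ units are demanded. If $p_v>m_v$, at most $D_v+2\eta$ units are demanded. Hence $p_v=m_v$, and all input segments are full. The segments bidding strictly above $p_v$ have total length at most $D_v+2\eta$, so the equilibrium is regular.

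*Step 3: bids follow targets.* The budget equation of a nonconstant setter is
$$\theta g\lambda+(1-\theta)\sum_ug_up_u+r=(1-\theta)\alpha,\qquad 0\le r\le\eta U\lambda,$$
where $r$ is her payment for the output. Dividing by $1-\theta$ gives
$$U\lambda=\alpha-\sum_ug_up_u-\frac r{1-\theta}.$$
In particular $U\lambda\le\alpha$, so her output bid is within $\eta\alpha/(1-\theta)$ of her target.

The median is $1$-Lipschitz in the maximum norm. An $\eta$ of polynomial bit length therefore gives an $\varepsilon$-solution. ∎

### 4.6 The Hardness Theorem

We reduce from Pure-Circuit, which is PPAD-complete [6, Theorem 2.1]. An instance has nodes taking values in $\{0,1,\bot\}$. Each node is the output of exactly one gate, and the three nodes of a gate are distinct. There are two types of gate:

- NOR has two inputs. It must output $1$ if both are $0$, and $0$ if either is $1$.
- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

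Choose a rational $H=1+\xi$ with $\rho^2<H<\kappa$. Then choose a rational $\nu\in(0,1]$ with $1-\xi\nu>H(1+\nu)/\kappa$. Every form with $g=1+\nu$ and $c\ge1$ is admissible. Finally, choose a constant $\varepsilon\le\nu/40$ with
$$\rho(1+\xi\varepsilon)<\sqrt H<(H-\xi\varepsilon)/\rho.\tag{4.8}$$

*Comparators.* Let $y_0$ be a variable or the average of two variables, and let $\sigma\in[0.1,0.9]$ be a threshold. Build a chain of $K\ge40/\nu$ gates,
$$y_k=\begin{cases}[\,1-\sigma-(1+\nu)(y_{k-1}-\sigma)\,]&k\text{ odd},\\ [\,\sigma-(1+\nu)(y_{k-1}-1+\sigma)\,]&k\text{ even}.\end{cases}$$
The constant terms are $1+\nu\sigma$ and $1+\nu(1-\sigma)$, so the forms are admissible.

Put $z_k=y_k$ for even $k$ and $z_k=1-y_k$ for odd $k$. In an $\varepsilon$-solution, $z_k$ is within $\varepsilon$ of $[\sigma+(1+\nu)(z_{k-1}-\sigma)]$. If $y_0\ge\sigma+0.05$, induction gives $z_k\ge\min\{1-\varepsilon,\ y_0+k\nu/40\}$, and so $z_K\ge1-\varepsilon$. Symmetrically, $y_0\le\sigma-0.05$ gives $z_K\le\varepsilon$. The output $y_K$ is thus a *positive* comparator when $K$ is even and a *negative* one when $K$ is odd.

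*The circuit.* Each node $v$ has a variable $s_v$, which is the output of a comparator. A NOR gate becomes a negative comparator with threshold $0.3$, applied to the average of its inputs. A PURIFY gate becomes two positive comparators with thresholds $0.3$ and $0.7$.

A $\rho$-approximation reveals only about one bit of each price, and we must distinguish three values. We therefore attach to each node two more positive comparators: $v^+$ with threshold $0.9$ and $v^-$ with threshold $0.1$. Apply Lemma 4.4 to the resulting circuit.

*Decoding.* Let $\tilde p$ be within factor $\rho$ of an equilibrium, and let $s$ be the $\varepsilon$-solution given by that equilibrium. Assign $v$ the value $1$ if $\tilde p_{v^+}>\sqrt H$, the value $0$ if $\tilde p_{v^-}<\sqrt H$, and $\bot$ otherwise.

By (4.8), a variable that is at least $1-\varepsilon$ has $\tilde p>\sqrt H$, and one that is at most $\varepsilon$ has $\tilde p<\sqrt H$. Consequently
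$$s_v\ge0.95\ \Rightarrow\ v=1\ \Rightarrow\ s_v>0.85,\qquad s_v\le0.05\ \Rightarrow\ v=0\ \Rightarrow\ s_v<0.15.$$
In particular, the two rules never conflict.

If both inputs of a NOR gate are $0$, their average is below $0.15$ and the output decodes to $1$. If one input is $1$, the average exceeds $(0.85-\varepsilon)/2>0.35$ and the output decodes to $0$.

For a PURIFY gate with input $u$, the first output decodes to $1$ if $s_u\ge1/2$, and the second decodes to $0$ if $s_u\le1/2$. If $u$ decodes to a bit, then $s_u>0.85$ or $s_u<0.15$, and both outputs decode to that bit. The assignment therefore solves the instance. Membership in PPAD was shown in Section 4.4. ∎

### 4.7 The Critical Case Theorem

A simple stochastic game has $N$ vertices. Each is either a sink with payoff $0$ or $1$, or a max, min or average vertex $v$ with successors $v',v''$. For $\beta\in(0,1)$, let $y$ be the unique solution of
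$$y_v=\beta^2\,\mathrm{op}_v(y_{v'},y_{v''}),$$
with sinks fixed at their payoffs. These are the values when play stops at each step with probability $1-\beta^2$. By Condon's analysis [5], for a suitable $\beta=1-2^{-\mathrm{poly}(N)}$ the values of the original game can be recovered by rounding a $2^{-\mathrm{poly}(N)}$-approximation of $y$.

Use two variables per vertex, with gates
$$\bar s_v=[1-\beta s_v],\qquad s_v=\big[\mathrm{op}_v(\beta-\beta\bar s_{v'},\ \beta-\beta\bar s_{v''})\big].$$
An average is a single form, and at a sink $s_v$ is constant.

Take $\xi=1-\beta$. Every form has $c\ge g$ and $g\le\beta$. Since $\kappa=1$ and $H\beta=(2-\beta)\beta<1$, all forms are admissible.

The gates define a $\beta$-contraction in the maximum norm, whose fixed point has $s_v=y_v$. An $\varepsilon$-solution is within $\varepsilon/(1-\beta)$ of this point. Lemma 4.4 with $\varepsilon=2^{-\mathrm{poly}(N)}$ completes the reduction. ∎

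### 4.8 The Complements Theorem

We show that complements remove the admissibility condition from the simulation. The reduction of Section 4.6 then applies with any $H>\rho^2$ and $\nu=1$.

For each nonconstant setter, choose $B>0$ with $(1-\theta)(\alpha+B)>Hg$. Add a good $b$ of supply $1$, and a buyer with budget $B$ and utility $\min\{x_b,2\}$. Give the setter budget $(1-\theta)(\alpha+B)$ and utility
$$\sum_u\min\{x_u,g_u\}+U\min\{x_v,x_b,\eta\},\qquad U=g/\kappa.$$
The rest of the market is unchanged. It has an equilibrium by Appendix A.

In any equilibrium, the private goods and the goods $b$ have positive prices, since otherwise their demand would be at least $2$. The setter takes some amount $z\le\eta$ of $b$. The new buyer takes the rest, and her multiplier equals $p_b$. Hence $p_b=B/(1-z)=B+O(\eta)$.

A buyer's surplus is nonnegative, so her payment is at most $\lambda_iu_i(x_i)$. Step 1 of Lemma 4.4 therefore holds with $\alpha+B$ in place of $\alpha$, and the setter has $\lambda>H$.

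Define her output bid to be $U\lambda-p_b$. If $p_v$ is below this bid, she demands at least $\eta$ units of $v$. If $p_v>0$, she demands at most $\eta$ units, and none when $p_v$ is above the bid. The median $m_v$ is positive because the three constant bids are. Step 2 thus rules out first $p_v<m_v$ and then $p_v>m_v$.

Her payment for the pair of goods lies in $[0,\eta U\lambda]$. Step 3 gives $U\lambda=\alpha+B-\sum_ug_up_u-O(\eta)$. Subtracting $p_b$ shows that her output bid is within $O(\eta)$ of her target, as required. ∎

## 5 Comparison with Related Work

The case $\theta=1$ is the model of Goel and Vazirani [13], without production. Végh [19] solves it through concave generalized flows, and Garg, Mehta, Sohoni and Vishnoi [12] treat it by pivoting. For $\theta=0$, a complementary pivot algorithm appears in [11]. Our algorithms are not pivoting algorithms, and we do not claim that they are strongly polynomial.

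Charging a weighted average of the bid and the price is the bargaining rule of Chatterjee and Samuelson [2]. The potential $\Phi$ is a variant of the dual Eisenberg–Gale program. Looking at the buyers with the largest ratio is the usual argument for uniqueness under gross substitutes, and two-sided iteration is standard for order-reversing operators [16]. What is new here is the anchored market and its modulus $h$, which is tight on both sides of $\theta=1/2$.

The strongest earlier hardness results we know for SPLC markets are those of Deligkas, Fearnley, Hollender and Melissourgos [7] and of Goldberg, Hollender and Tyrovolas [14]. They concern $\theta=0$ and measure the error in market clearing, whereas we measure the distance to equilibrium prices. Our setters adapt their inverter, a buyer with a capped demand for an input good whose remaining money prices an output good. Their reductions also start from Pure-Circuit, and [14] amplifies price differences. In our setting the gain of an inverter is limited by $\kappa$, and the median construction operates up to that limit.

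A similar contrast occurs in budget pacing, where first-price equilibria solve a convex program and second-price equilibria are PPAD-complete [3]. Afiouni and Kroer [1] obtain uniqueness and contraction in fluid second-price markets by assuming that each bidder's spending responds more to her own multiplier than to those of her rivals. This is close in spirit to our argument. Here the payment rule itself supplies the required dominance, in every separable market, as soon as $\theta\ge1/2$.

## A Existence of Equilibria with Complements

**LEMMA A.1.** *The model of Section 3 has an equilibrium for every $\theta\in(0,1]$.*

*Proof.* For $W$ in the box $Q=\prod_i[M_i,M_i/\theta]$, maximize $\sum_iW_i\ln u_i(x_i)$ subject to the supply constraints. Slater's condition holds. The optimal utilities are unique and positive, so $\lambda_i=W_i/u_i(x_i)$ is well defined. The optimal dual vectors $p$ form a nonempty convex set. For any optimal pair $(x,p)$, the bundle $x_i$ maximizes $\lambda_iu_i-p\cdot x$, and goods with positive prices are sold out.

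The surplus
$$S_i=W_i-p\cdot x_i=\max_x\big(\lambda_iu_i(x)-p\cdot x\big)$$
lies in $[0,W_i]$. It does not depend on the choice of the optimal $x$, and it is therefore affine in $p$ on the set of optimal duals. Hence the correspondence $W\mapsto\{M+(1-\theta)S\}$ has nonempty convex values in $Q$.

Allocations are bounded. Prices are bounded because the total value of the goods is at most $\sum_iW_i$. Optimal utilities are bounded away from zero on $Q$, because the optimal value is bounded below and every utility is bounded above. The optimality conditions thus pass to limits, and the correspondence has a closed graph.

Kakutani's theorem gives a point with $W_i=M_i+(1-\theta)(W_i-p\cdot x_i)$ for all $i$. Since $W_i=\lambda_iu_i(x_i)$, this is the required budget equation. ∎
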